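# The Price of Procrastination for Multistage Deferrable Demand with Colocated Stochastic Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeon, Tong, and Zhao showed that, under a time-invariant net metering tariff, a deferrable demand with a constant power limit should postpone every grid purchase as long as possible. We determine how far this extends to a demand that passes through stages with power limits $p_1,\dots,p_n$. We consider one demand with a hard deadline, a time-invariant tariff, and no nondeferrable demand.

Procrastination imports at most $\Gamma=\prod_j\max\{1,p_{j+1}/p_j\}$ times as much as a clairvoyant scheduler. If every stage lasts at least one control interval and the deadline leaves a spare interval, no causal policy guarantees a smaller factor. Procrastination is then optimal for every supply exactly when the limits never increase.

Tuning the procrastination thresholds does not repair the failure. For two power levels with any fixed ratio $R>1$ and a suitable i.i.d. on–off supply, we construct demands of size $\Theta(T)$ over $T$ intervals whose optimal expected import is $O(1/T)$. Every policy with thresholds that depend only on time and current supply imports at least $T/(\log T)^{1+o(1)}$ in expectation. For a fixed power ratio and a fixed i.i.d. supply that is sometimes positive and sometimes below the lowest limit, this separation is the largest possible up to the $o(1)$.

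## I. Introduction

Whether a deadline scheduler needs to know the future is an old question. Dertouzos [1] showed that earliest-deadline-first is optimal on one processor without foresight. Dertouzos and Mok [2] showed that no such rule exists on several processors. The question returned with renewable generation, where the unknown quantity is the supply.

Jeon, Tong, and Zhao [3] gave a strong answer for one deferrable demand with colocated generation. Under a time-invariant Net Energy Metering (NEM) tariff, it is optimal on every supply path to use local generation first and buy only when the deadline forces it [3, Proposition 1]. Under a time-varying tariff and Markovian supply, two thresholds on the remaining demand suffice [3, Theorem 1]. They call this the Principle of Procrastination and motivate it by electric vehicle (EV) charging and data centers.

These results assume a constant power limit. In both applications, the limit can depend on the work already done. A battery accepts less power as it fills, and a computing job may alternate between light and heavy phases. This paper finds the limits of the principle for such demands. The state remains scalar, so the failures shown here are not caused by dimensionality.

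### A. Related works

The procrastination policy was introduced in [4] and developed in [3]. It has since been extended to energy communities [5], [6]. In all of these models, the charging limit is constant.

Lazy scheduling appeared earlier for energy-harvesting processors with storage [7]. For several competing deferrable loads, Subramanian *et al.* [8] showed that no causal policy is always optimal. Our lower bounds involve a single load.

Tasks with differing power requirements have recently been studied against a known renewable profile [9], [10]. Those works address offline algorithms and complexity, and [9] lists uncertain supply as future work. We know of no earlier worst-case analysis of procrastination for multistage demand.

Two of our tools are classical. Lemma 1 is a potential-function argument of the kind used in competitive analysis. The example in Section IV exploits mode locking of circle maps [11].

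### B. Summary of results and contributions

The results concern one demand with a hard deadline under a time-invariant tariff.

First, we find the exact competitive ratio $\Gamma$ for every profile whose stages last at least one interval, given one spare interval (Theorem 1). The upper bound needs neither condition, so it extends [3, Proposition 1] to all tapering demands. The lower bound applies to randomized policies that know the supply distribution. We also find the sharp additive loss, a fraction $(R-1)/(R+1)$ of the demand, where $R$ is the ratio of the highest limit to the lowest (Proposition 1).

Second, we show that the threshold structure itself fails under i.i.d. supply, for $R$ arbitrarily close to one (Theorem 2). On our instances, a tiny constant purchase drives the expected import to zero. Every threshold policy imports a nearly linear amount.

Third, under a nondegeneracy condition on the i.i.d. supply, we prove a matching upper bound (Proposition 2). It is tight up to a constant for procrastination, and up to a factor $O((\log\log T)^3)$ for the best threshold policy.

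### C. Mathematical notations

We write $[a]^+=\max\{a,0\}$ and $\boldsymbol g=(g_1,\dots,g_T)$. Logarithms are natural unless a base is shown.

## II. Problem Formulation

### A. Supply and costs

The control intervals $t=1,\dots,T$ have unit length. The scheduler observes the local generation $g_t\ge0$ and serves $v_t\ge0$ units of energy. It imports $b_t=[v_t-g_t]^+$ at price $\pi^+$ and exports any surplus at price $\pi^-<\pi^+$. If the total demand is $Y$, the payment is

$$\pi^-\Big(Y-\sum_t g_t\Big)+(\pi^+-\pi^-)\sum_t b_t .$$

Maximizing surplus is therefore the same as minimizing the import $I=\sum_t b_t$.

### B. Multistage demand

The demand has $n$ stages, served in order. Stage $j$ needs energy $e_j>0$ and accepts any power up to $p_j>0$. It *lasts* $e_j/p_j$ intervals at full speed.

Let $X_j=e_1+\dots+e_j$ and $Y=X_n$. Put $p(x)=p_j$ for $X_{j-1}<x\le X_j$, extended by $p_1$ on the left and $p_n$ on the right. Define

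$$\sigma(x)=\int_0^x\frac{du}{p(u)},\qquad F(x)=\sigma^{-1}(\sigma(x)+1),\qquad L=\sigma(Y).$$

Thus $\sigma$ measures progress in full-speed time, and one interval at full speed leads from $x$ to $F(x)$. The map $F$ is increasing and piecewise linear, with slope $p(F(x))/p(x)$. It satisfies $\min_jp_j\le F(x)-x\le\max_jp_j$.

Let $x_t$ be the energy served before interval $t$, so that $v_t=x_{t+1}-x_t$. A *schedule* satisfies

$$x_1=0,\qquad x_t\le x_{t+1}\le F(x_t),\qquad x_{T+1}=Y.$$

Every schedule stays at or above the zero-laxity path $\ell_t=\sigma^{-1}(L-T-1+t)$. This path obeys $\ell_{t+1}=F(\ell_t)$ and $\ell_{T+1}=Y$.

### C. Policies and benchmarks

A *causal* policy chooses $v_t$ from $g_1,\dots,g_t$ and private randomness. It may know the supply distribution. We write $J^*$ for the infimum of the expected import over causal policies, and $I^*(\boldsymbol g)$ for the least import of any schedule on the path $\boldsymbol g$.

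A *threshold policy* is specified by arbitrary functions $0\le\theta_t^-(g)\le\theta_t^+(g)\le Y-\ell_{t+1}$ and the rule

$$x_{t+1}=\min\Big\{F(x_t),\ \max\big\{x_t,\ Y-\theta_t^+(g_t),\ \min\{x_t+g_t,\,Y-\theta_t^-(g_t)\}\big\}\Big\}.\tag{1}$$

This is the rule of [3, Theorem 1], with the constant limit replaced by $F(x_t)-x_t$.

The *procrastination policy* takes $\theta_t^-=0$ and $\theta_t^+=Y-\ell_{t+1}$. With $h_g(x)=\min\{x+g,F(x)\}$, it reads

$$x_{t+1}=\max\big\{\ell_{t+1},\ \min\{h_{g_t}(x_t),Y\}\big\}.\tag{2}$$

Its import is denoted by $I^{\rm p}$. For equal limits, (2) is the policy of [3, Proposition 1].

### D. Model assumptions

- **A1)** The tariff is time invariant, and there is no nondeferrable demand.
- **A2)** The stages are known, and service may be slowed or interrupted freely.
- **A3)** The demand must be completed, and $L\le T$.

A1 is the setting in which the principle is strongest. In [3], completion follows from a sufficiently high penalty. Here A3 imposes it directly.

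## III. Procrastination under Arbitrary Supply

### A. How a small shortfall grows

Consider six stages that last one interval each, with limits $1,2,1,2,1,2$, and let $T=7$. The supply matches the full-speed consumption except for a shortfall of $0.1$ in the first interval.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Supply | 0.9 | 2 | 1 | 2 | 1 | 2 | 0 |
| Optimal service | 1 | 2 | 1 | 2 | 1 | 2 | 0 |
| Service under (2) | 0.9 | 1.9 | 1 | 1.8 | 1 | 1.6 | 0.8 |

The optimal schedule buys $0.1$ at once. Procrastination ends up buying $0.8$.

When the limit rises, the delayed schedule runs at full speed. Its delay in *time* is preserved, so its deficit in energy doubles. When the limit falls, it is constrained by supply, so its deficit in *energy* is preserved. The rises therefore compound.

### B. The exact ratio

Define

$$\Gamma=\prod_{j=1}^{n-1}\max\Big\{1,\frac{p_{j+1}}{p_j}\Big\}.$$

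**Theorem 1 (Price of procrastination).**

1. For every demand and every supply path, $I^{\rm p}(\boldsymbol g)\le\Gamma I^*(\boldsymbol g)$.

Suppose further that every stage lasts at least one interval and $T\ge\lceil L\rceil+1$.

2. There is a deterministic supply with $I^{\rm p}=\Gamma I^*>0$.
3. There is a supply distribution, random in at most one interval, under which every causal policy has $\mathbb E I\ge\Gamma\,\mathbb E I^*>0$.

The proof is in Appendix A. By part 1, procrastination is optimal on every path whenever $p_1\ge\dots\ge p_n$. Under the conditions of parts 2 and 3, a single rise destroys this property for every causal policy.

Procrastination still has the best worst-case ratio, but that ratio can be exponential in the number of stages. One hundred rises of 10% give $\Gamma>10^4$, even if the limits never leave a 10% band.

The loss is not confined to small imports.

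**Proposition 1 (Additive loss).** Let $R=\max_jp_j/\min_jp_j$. On every supply path,

$$I^{\rm p}-I^*\le\frac{R-1}{R+1}\,Y.$$

For every rational $R>1$ and every $\epsilon>0$, some demand with two power levels and some deterministic supply attain equality with $I^*\le\epsilon Y$.

For $R=2$, procrastination can thus import a third of a demand that could have been served almost entirely by local generation. The proof is in Appendix B.

## IV. Threshold Policies under I.I.D. Supply

Theorem 1 leaves open whether tuned thresholds attain $J^*$. For deterministic supply they do, because thresholds can encode any fixed schedule. We now show that they fail for i.i.d. supply.

### A. The construction

Fix $R>1$ and let $r=\sqrt R$. The intervals are independently *sunny* ($g_t=r$) or *dark* ($g_t=0$), each with probability $1/2$. The stages alternate:

$$(p_j,e_j)=(1,1)\ \text{ for odd } j,\qquad (p_j,e_j)=(R,r)\ \text{ for even } j.$$

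Odd stages last one interval, and even stages last $1/r$ of an interval. For an integer parameter $K$, set

$$M=\Big\lfloor\frac{T}{8K+12}\Big\rfloor,\qquad n=\Big\lfloor\frac T2+\frac M4\Big\rfloor .\tag{3}$$

Then $L\le n\le T$ and $Y=\Theta(T)$.

Without purchases, each sunny interval completes exactly one stage, which is slightly too slow. A small lead over this pace is multiplied by $r$ in each sunny interval. It then approaches one full stage without reaching it. Further tiny purchases carry it across the boundary, and the growth restarts.

These purchases must be made wherever the random state happens to be. A threshold makes a tiny purchase only near one position, and it forces large purchases on paths further behind.

### B. The main theorem

The *trickle policy* applies (2) with $g_t+\delta$ in place of $g_t$. It buys at most $\delta$ per interval unless the deadline forces more.

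**Theorem 2 (Failure of all threshold policies).** For every $R>1$ there are $c>0$ and $K_0$ such that, for all $K\ge K_0$ and $T\ge K^2$, the instance above has the following properties.

1. The trickle policy with $\delta=R^{-K/2}$ has
$$\mathbb E I\le TR^{-K/2}+2RT\,e^{-T/(800K^2)}.$$
2. The procrastination policy has $\mathbb E I^{\rm p}\ge cT/K$.
3. Every threshold policy (1) has $\mathbb E I\ge cT/(K\log^3K)$.

In particular, take $K=\lceil4\log_RT\rceil$ and let $T\to\infty$. Then $J^*=O(1/T)$, while every threshold policy has

$$\mathbb E I=\Omega\Big(\frac{T}{\log T\,(\log\log T)^3}\Big).$$

The proof is in Appendix A. For a fixed large $K$ and $T\to\infty$, the loss of every threshold policy is linear in $T$, and its ratio to the optimum is at least exponential in $K$.

Part 3 holds with full knowledge of the distribution, so more training data cannot remove the loss. By conditioning, it also covers random thresholds drawn independently of the supply.

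It does not cover thresholds that vary with the remaining demand, as the actor network in [3] permits. Such thresholds can express any feasible action and impose no structure on the policy.

### C. The separation is nearly the largest possible

**Proposition 2 (Upper bound for i.i.d. supply).** Let all limits lie in $[1,R]$, where $R>1$. Let the supply be i.i.d. with

$$\Pr(g_t\ge\kappa)\ge\beta,\qquad\Pr(g_t\le1-\kappa)\ge\beta$$

for some $\kappa,\beta\in(0,1]$. There is a constant $C=C(R,\kappa,\beta)$ such that

$$\mathbb E I^{\rm p}\le\frac{C\,T}{\log\big(2+T/(1+J^*)\big)} .$$

The proof is in Appendix B. The instances of Theorem 2 satisfy the hypothesis with $\kappa=1$ and $\beta=1/2$. Among instances with these parameters and $J^*\le1$, the worst expected import of procrastination is therefore $\Theta(T/\log T)$. Tuning the thresholds improves this worst case by at most a factor $O((\log\log T)^3)$.

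The proposition also shows that $J^*=o(T)$ implies $\mathbb E I^{\rm p}=o(T)$. The example for Proposition 1 shows that this implication fails for time-varying supply.

## V. Conclusion

For one demand under a time-invariant tariff, the Principle of Procrastination extends to every tapering power profile. Rising limits can amplify small delays, and Theorem 1 gives the exact factor. Under i.i.d. supply, the same effect can make every threshold policy far worse than a constant trickle of purchases.

Two questions remain open. We do not know whether the factor $\log^3K$ in Theorem 2 can be removed. Our example also tunes the supply level to the stages, and we do not know the largest separation when the supply has a bounded density.

## Appendix A: Proof of Theorems

Every schedule satisfies

$$x_{t+1}\le\min\{h_{g_t}(x_t),Y\}+b_t.\tag{4}$$

For procrastination, (4) is an equality. Indeed, $F(x_t)$ and $Y$ are both at least $\ell_{t+1}$. Hence $\ell_{t+1}$ can exceed the inner minimum in (2) only when that minimum is $x_t+g_t$.

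If procrastination imports in interval $t$, then $x_{t+1}=\ell_{t+1}$. It then follows $\ell$ at full speed until the deadline.

We use one lemma for each theorem. On stage $j$, let

$$w(x)=\prod_{i=j}^{n-1}\max\{1,p_{i+1}/p_i\}.$$

Extend $w$ by constants outside $(0,Y]$, and put $W(x)=\int_0^xw$. Note that $1\le w\le\Gamma$.

**Lemma 1.** Let $x$ be the procrastination schedule and $x'$ any schedule on the same supply path, with imports $b$ and $b'$. For every $t$,

$$[W(x'_{t+1})-W(x_{t+1})]^++\sum_{i\le t}b_i\le\Gamma\sum_{i\le t}b_i'.$$

*Proof.* The function $w$ is nonincreasing. So is $wp$, since its values on successive stages satisfy $w_jp_j=w_{j+1}\max\{p_j,p_{j+1}\}$. Hence both $W(x+g)-W(x)$ and

$$W(F(x))-W(x)=\int_{\sigma(x)}^{\sigma(x)+1}(wp)(\sigma^{-1}(s))\,ds$$

are nonincreasing in $x$.

It follows that each of the nondecreasing maps $\phi(x)=x+g$, $\phi(x)=F(x)$, and $\phi(x)=Y$ satisfies

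$$W(\phi(x'))-W(\phi(x))\le[W(x')-W(x)]^+.$$

Their minimum does too, as one sees by choosing the map that attains the minimum at $x$.

Put $G_t=[W(x_t')-W(x_t)]^+$. Using (4) for $x'$, equality in (4) for $x$, and $1\le w\le\Gamma$, we get

$$W(x'_{t+1})-W(x_{t+1})\le G_t+\Gamma b_t'-b_t.$$

If $b_t=0$, the right side is nonnegative. If $b_t>0$, the left side is nonnegative, because $x_{t+1}=\ell_{t+1}\le x'_{t+1}$. In both cases $G_{t+1}\le G_t+\Gamma b'_t-b_t$. Summing from $G_1=0$ proves the lemma. ∎

For the instance of Section IV, continue the alternating stages beyond $Y$. This changes neither the schedules nor the policies. Define the *stage coordinate* $s(x)$ by $s(X_j)=j$ and linear interpolation. Its slopes are $1$ and $1/r$.

For an integer $j$ and $u\in[0,1]$, put

$$A(j+u)=j+\min\Big\{ru,\ 1-\frac{1-u}{r}\Big\}.$$

The map $A$ fixes the integers and commutes with integer shifts. Its slopes are $r$ and $1/r$, and $A(d)\ge d$ for all $d$.

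**Lemma 2.** In this instance, $s(h_r(x))=A(s(x))+1$ for all $x\ge0$.

*Proof.* Let $s(x)=j+u$. We compute the fraction of stage $j+2$ completed at $x+r$ and at $F(x)$.

If stage $j+1$ has limit $1$, then $x+r$ gives the fraction $(r-1+u)/r$. At full speed, time $u$ remains after stage $j+1$, which gives the fraction $Ru/r=ru$.

If stage $j+1$ has limit $R$, then $x+r$ gives the fraction $ru$. At full speed, finishing stage $j+1$ takes time $(1-u)/r$, which gives the fraction $1-(1-u)/r$.

In either case, if $ru>1$, the corresponding point lies beyond stage $j+2$ and the other point attains the minimum. ∎

### A. Proof of Theorem 1

*Part 1.* Apply Lemma 1 with $t=T$ and an optimal schedule $x'$.

*Part 2.* Let $N=\lceil L\rceil$ and $a_t=\min\{\sigma^{-1}(t),Y\}$. For a sufficiently small $\delta>0$, set

$$g_1=a_1-\delta,\qquad g_t=a_t-a_{t-1}\quad(2\le t\le N),\qquad g_t=0\quad(t>N).$$

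The total supply is $Y-\delta$, and the full-speed schedule imports $\delta$. Hence $I^*=\delta$.

Consider the path that follows $h_{g_t}$ without purchases, and write it as $x_{t+1}=a_t-\delta_t$. Then $\delta_1=\delta$. For $2\le t\le\lfloor L\rfloor$ and small $\delta$,

$$x_t+g_t=a_t-\delta_{t-1},\qquad F(x_t)=a_t-\delta_{t-1}\frac{p(a_t)}{p(a_{t-1})}.$$

Therefore $\delta_t=\delta_{t-1}\max\{1,p(a_t)/p(a_{t-1})\}$.

Every stage lasts at least one interval, so the points $a_1,\dots,a_{\lfloor L\rfloor}$ visit all stages in order. Thus $\delta_{\lfloor L\rfloor}=\Gamma\delta$. If $N>L$, then $F(x_N)>Y$ for small $\delta$, and the last step preserves the deficit. In both cases $x_{N+1}=Y-\Gamma\delta$.

Since $T\ge N+1$, we have $\sigma(\ell_{t+1})\le t-1<\sigma(x_{t+1})$ for $t\le N$. Procrastination therefore follows this path through interval $N$. It then imports the remaining $\Gamma\delta$.

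*Part 3.* Keep this supply, except that $g_{N+1}=0$ with probability $1/\Gamma$ and $g_{N+1}=\Gamma\delta$ otherwise. In the first case $I^*=\delta$. In the second, procrastination finishes without importing. Hence $\mathbb EI^*=\delta/\Gamma$.

Let a causal policy produce the schedule $x'$ and import $Z$ during the first $N$ intervals. Both $Z$ and $x'_{N+1}$ are independent of $g_{N+1}$. Lemma 1 and $w\ge1$ give $Y-x'_{N+1}\ge\Gamma(\delta-Z)$. If $g_{N+1}=0$, all of this remainder is imported. Therefore

$$\mathbb EI\ge\mathbb EZ+\frac1\Gamma\,\Gamma(\delta-\mathbb EZ)=\delta=\Gamma\,\mathbb EI^*.\qquad∎$$

### B. Proof of Theorem 2

Let $\xi_t\in\{0,1\}$ indicate a sunny interval, and let $S_t=\xi_1+\dots+\xi_t$. The *lead* of a path is

$$d_t=s(x_t)-S_{t-1}.$$

For large $K_0$, equation (3) and $T\ge K^2$ give

$$M\ge\frac{T}{10K},\qquad n-\frac T2\ge\frac{T}{40K}.\tag{5}$$

We use Hoeffding's inequality [12]: a sum of $m$ independent $[0,1]$-valued variables falls at least $a>0$ below its mean with probability at most $e^{-2a^2/m}$.

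#### 1) The trickle policy

Here $\delta=r^{-K}$. Consider the uncapped path $\tilde x_1=0$, $\tilde x_{t+1}=h_{g_t+\delta}(\tilde x_t)$. Put $u_0=r^{-K}/(r+1)$.

A dark interval raises the lead of this path by at least $\delta/r\ge u_0$. By Lemma 2, a sunny interval takes a lead $d$ to at least $A(d)$. In particular, the lead never decreases.

The two branches of $A$ on $[0,1]$ meet at $1/(r+1)$. Hence

$$A^K(u_0)=\frac1{r+1},\qquad A^{K+1}(u_0)=1-\frac1{r+1},\qquad A^{2K+1}(u_0)=1-u_0.$$

Let $q=2K+3$, and form $M$ consecutive blocks of $4q$ intervals. Call a block *good* if it contains, as a subsequence, one dark interval, then $2K+1$ sunny intervals, then one dark interval. A good block that starts with lead at least an integer $m$ ends with lead at least $m+1$.

Scan a block for this subsequence. Each interval matches the next required symbol with probability $1/2$. Hence the block is bad with probability

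$$\Pr\big(\mathrm{Bin}(4q,\tfrac12)<q\big)\le e^{-q/2}<\tfrac14.$$

The blocks are independent, so fewer than $M/2$ are good with probability at most $e^{-M/8}$. Also, $S_T<T/2-M/4$ with probability at most $e^{-M^2/(8T)}$. By (5) and $M\le T$, these two probabilities sum to at most $2e^{-T/(800K^2)}$.

Outside these events, $s(\tilde x_{T+1})\ge T/2+M/4\ge n$. Since $\tilde x_{t+1}\le F(\tilde x_t)$, this implies $\tilde x_t\ge\ell_t$ for all $t$. The trickle policy then follows $\min\{\tilde x_t,Y\}$ and imports at most $T\delta$. On any path it imports at most $RT$. This proves part 1.

#### 2) The procrastination policy

Let $\tau$ be the first interval with an import, with $\tau=T+1$ if there is none. Since $A$ fixes the integers, Lemma 2 gives $s(x_\tau)\le S_{\tau-1}$. Each interval advances $s$ by at most $R$, so

$$n\le S_T+R(T+1-\tau).$$

After $\tau$, the policy runs at full speed and imports at least $1$ in every dark interval. Since $\tau$ is a stopping time,

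$$\mathbb EI^{\rm p}\ge\tfrac12\,\mathbb E[T-\tau]^+\ge\tfrac12\Big(\frac{n-T/2}{R}-1\Big).$$

For large $K_0$, part 2 follows from (5).

#### 3) Threshold policies

Fix a threshold policy. We use two consequences of (1):

$$x_{t+1}\ge\min\{F(x_t),\,Y-\theta^+_t(g_t)\},\tag{6}$$

$$b_t>0\ \Longrightarrow\ x_{t+1}\le Y-\theta_t^+(g_t).\tag{7}$$

By (4) and Lemma 2,

$$d_{t+1}\le d_t+b_t\ \text{ if $t$ is dark},\qquad d_{t+1}\le A(d_t)+b_t\ \text{ if $t$ is sunny}.\tag{8}$$

*Step 1: completion requires many records.* Let $m_t=\max_{i\le t}\lceil d_i\rceil$, so that $m_1=0$. Call $t$ a *record* if $d_{t+1}>m_t$.

By (8), $d_{t+1}\le m_t+b_t$. A record therefore has $b_t>0$ and raises $m_t$ by at most $1+b_t$. Since $d_{T+1}=n-S_T$,

$$n-S_T\le\#\{\text{records}\}+I.\tag{9}$$

*Step 2: a cheap record is preceded by a visit near the end of an odd stage.* Set

$$\gamma=\frac{1-1/r}{2r^3},\qquad k=\lceil2\log_2K\rceil,\qquad Z_t=\sum_{i=t-k}^tb_i\quad(t>k).$$

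Let $E_t$ be the event that $t$ is a record, $Z_t<\gamma$, and at least two of the intervals $t-k,\dots,t-1$ are sunny.

Fix a supply path in $E_t$. Let $t_2<t_1$ be the last two sunny intervals before $t$. Put $m=m_t$ and $\Delta_i=m-d_i$. Then $\Delta_i\ge0$ for $i\le t$, and $\Delta_{t+1}<0$.

Since $m-A(d)\ge(m-d)/r$ for $d\le m$, inequality (8) gives, for $i\le t$,

$$\Delta_i\le r^{\xi_i}(\Delta_{i+1}+b_i).$$

At most three intervals in $[t_2,t]$ are sunny. Backward induction yields $0\le\Delta_i\le r^3\gamma$ throughout that range.

Thus, for $i\in\{t_1,t_2\}$, the coordinate $s(x_i)$ lies at most $r^3\gamma$ below the nonnegative integer $m+S_{i-1}$. These two integers are consecutive. Choose $t'\in\{t_1,t_2\}$ so that $j=m+S_{t'-1}$ is odd. Then

$$X_j-r^3\gamma\le x_{t'}\le X_j.$$

The record gives $s(x_{t+1})>m+S_t\ge j+1+\xi_t$. By (7),

$$Y-\theta_t^+(g_t)\ge X_{j+1+\xi_t}=X_j+r+\xi_t.\tag{10}$$

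*Step 3: a neighboring supply path is expensive.* Make all intervals in $[t',t-1]$ dark, and leave the others unchanged. Let $x'$ be the schedule of the same policy on the modified path, so that $x'_{t'}=x_{t'}$. We claim that it imports at least $\gamma$ during $[t',t]$.

Suppose it imports less than $\gamma$ during $[t',t-1]$. Those intervals are dark, so

$$X_j-r^3\gamma\le x_t'\le X_j+\gamma.$$

Because $r^3\gamma+1/r\le1$, one full-speed interval from $x'_t$ finishes stage $j+1$. It spends time at least $(r-\gamma)/R$ at power $R$. Therefore

$$F(x_t')-x_t'\ge1+(R-1)\frac{r-\gamma}{R}\ge r+1-\frac1r-\gamma\ge g_t+\gamma.$$

The threshold in interval $t$ is unchanged, since $g_t=r\xi_t$ is unchanged. By (10) and $\gamma\le1/2$,

$$Y-\theta_t^+(g_t)-x_t'\ge r+\xi_t-\gamma\ge g_t+\gamma.$$

Now (6) shows that the import in interval $t$ is at least $\gamma$. This proves the claim.

*Step 4: counting.* The modification maps $E_t$ into $\{Z_t\ge\gamma\}$. It changes one or two of $k$ coordinates, so each image has at most $k+\binom k2\le k^2$ preimages. All supply paths are equally likely, and hence

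$$\Pr(E_t)\le k^2\Pr(Z_t\ge\gamma).$$

Fewer than two of $k$ intervals are sunny with probability $(k+1)2^{-k}$. By Markov's inequality, for $t>k$,

$$\Pr(t\text{ is a record})\le(k+1)2^{-k}+\frac{k^2+1}{\gamma}\,\mathbb EZ_t.$$

Sum over $t$, use $\sum_tZ_t\le(k+1)I$, and apply (5) and (9):

$$\frac{T}{40K}\le k+\frac{(k+1)T}{K^2}+\Big(1+\frac{(k+1)(k^2+1)}{\gamma}\Big)\mathbb EI.$$

Since $T\ge K^2$, the first two terms on the right sum to at most $T/(80K)$ when $K_0$ is large. As $k=O(\log K)$, part 3 follows. ∎

## Appendix B: Proof of Propositions

### A. Proof of Proposition 1

*Upper bound.* We may assume $I^{\rm p}>0$. Let $v$ and $v'$ be the service under procrastination and under an optimal schedule, and let $\mathcal S=\{t:v_t<g_t\}$.

Procrastination runs at full speed in every interval of $\mathcal S$. Before its first import the cap $Y$ is inactive, and after that import it follows $\ell$. Since $I=Y-\sum_t\min\{v_t,g_t\}$,

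$$I^{\rm p}-I^*\le\sum_{t\in\mathcal S}(v'_t-v_t).$$

Fix $m>0$. For $t\in\mathcal S$, procrastination advances $\sigma$ by exactly $1$, and the other schedule advances it by at most $1$. Hence

$$v'_t-m\le\int_{x'_t}^{x'_{t+1}}\Big[1-\frac m{p(x)}\Big]^+dx,\qquad m-v_t\le\int_{x_t}^{x_{t+1}}\Big[\frac m{p(x)}-1\Big]^+dx.$$

Summing gives

$$I^{\rm p}-I^*\le\int_0^Y\Big|1-\frac m{p(x)}\Big|\,dx.$$

Take $m$ to be the harmonic mean of the highest and lowest limits. The integrand is then at most $(R-1)/(R+1)$.

*Equality.* Choose $k\ge1$ with $R^{-k}\le\epsilon$, and a positive integer $D$ such that $DR^i$ is an integer for $0\le i\le k$. For $i=1,\dots,k$, let

$$(p_{2i-1},e_{2i-1})=(1,DR^{i-1}),\qquad(p_{2i},e_{2i})=(R,DR^i).$$

Then $Y=D(R+1)(R^k-1)/(R-1)$. Set $T=2L$. Let the supply equal the consumption of the full-speed schedule, except that it is zero during stage 1. Then $I^*=D\le\epsilon Y$.

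No purchase is forced in the first $L$ intervals, and procrastination stays one stage behind the full-speed schedule:

- While that schedule serves stage $2i$, procrastination has $DR^{i-1}$ intervals at its limit of $1$. It completes exactly stage $2i-1$.
- While that schedule serves stage $2i+1$, procrastination has $DR^i$ intervals with supply $1$. It completes exactly stage $2i$.

Procrastination must therefore import all of stage $2k$. Thus

$$I^{\rm p}-I^*=D(R^k-1)=\frac{R-1}{R+1}\,Y.\qquad∎$$

### B. Proof of Proposition 2

On an infinite i.i.d. supply sequence, consider the *greedy path* $x^{\rm g}_1=0$, $x^{\rm g}_{t+1}=h_{g_t}(x^{\rm g}_t)$. Let $N$ be the number of intervals it needs to reach $Y$.

*Step 1: purchases can be replaced by a short delay.* Fix an integer $k\ge1$ and a causal policy with expected import $J$. Divide the horizon into $\lceil T/k\rceil$ blocks of length at most $k$. Let $Z_i$ be the policy's import in block $i$.

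Build a new supply sequence as follows. After block $i$, insert fresh independent samples until $\lceil R^kZ_i/\kappa\rceil$ of them are at least $\kappa$. After the last block and its insertions, continue with fresh samples.

Each term is drawn from one of two independent i.i.d. streams. By causality, the choice of stream depends only on earlier terms and the policy's private randomness. The new sequence is therefore i.i.d. with the original distribution.

Run the greedy path on the new sequence and the policy on the original one. Suppose the greedy path is not behind at the start of block $i$. Each map $h_g$ is nondecreasing and $R$-Lipschitz. By (4), the greedy path is behind by at most $R^kZ_i$ at the end of the block. Each inserted sample of size at least $\kappa$ advances it by at least $\kappa$, so the insertions remove the deficit.

By induction, $N$ is at most $T$ plus the number of insertions. Each required sample takes at most $1/\beta$ draws in expectation. Taking the infimum over policies gives

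$$\mathbb E[N-T]^+\le\frac1\beta\Big(1+\frac Tk+\frac{R^kJ^*}{\kappa}\Big).\tag{11}$$

*Step 2: the delay controls procrastination.* Now run the greedy path and procrastination on the same sequence. Let $\tau$ be the first interval in which procrastination imports, with $\tau=T+1$ if there is none. Then $I^{\rm p}\le R(T+1-\tau)$.

If $\tau\le T$, the two paths agree up to the start of interval $\tau$, and $x^{\rm g}_{\tau+1}<\ell_{\tau+1}$. Let $B$ count the intervals $t\in(\tau,T]$ with $g_t\le1-\kappa$.

The greedy path advances $\sigma$ by at most $1-\kappa$ in these intervals, and by at most $1$ in all others. Hence $\sigma(x^{\rm g}_{T+1})<L-\kappa B$, which gives $[N-T]^+\ge\kappa B$. The latter also holds when $\tau=T+1$, since then $B=0$.

Because $\tau$ is a stopping time, $\mathbb EB\ge\beta\,\mathbb E[T-\tau]^+$. Together with (11), this gives

$$\mathbb EI^{\rm p}\le R+\frac{R}{\kappa\beta^2}\Big(1+\frac Tk+\frac{R^kJ^*}{\kappa}\Big).\tag{12}$$

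*Step 3: choice of $k$.* Let $\Lambda=T/(1+J^*)$, so that $\Lambda\le T$. If $\Lambda<R^2$, the claim follows from $I^{\rm p}\le RT$.

Otherwise, take $k=\lfloor\frac12\log_R\Lambda\rfloor$. Then $k\ge\frac14\log_R\Lambda$ and $R^kJ^*\le T/\sqrt\Lambda$. Every term in (12) is $O(T/\log(2+\Lambda))$, with constants depending only on $R$, $\kappa$, and $\beta$. ∎

## References

[1] M. L. Dertouzos, "Control robotics: The procedural control of physical processes," in *Proc. IFIP Congress*, 1974.

[2] M. L. Dertouzos and A. K. Mok, "Multiprocessor on-line scheduling of hard-real-time tasks," *IEEE Trans. Softw. Eng.*, vol. 15, no. 12, 1989.

[3] M. Jeon, L. Tong, and Q. Zhao, "Joint scheduling of deferrable and nondeferrable demand with colocated stochastic supply," arXiv:2507.09794, 2025.

[4] M. Jeon, L. Tong, and Q. Zhao, "On the optimality of procrastination policy for EV charging under net energy metering," arXiv:2304.04076, 2023.

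[5] M. Jeon, L. Tong, and Q. Zhao, "Price-based distributed scheduling of flexible demands in energy communities," arXiv:2607.15570, 2026.

[6] M. Jeon, L. Tong, and Q. Zhao, "Threshold pricing for distributed scheduling of flexible demands in energy communities," arXiv:2608.27174, 2026.

[7] C. Moser, D. Brunelli, L. Thiele, and L. Benini, "Lazy scheduling for energy harvesting sensor nodes," in *Proc. IFIP DIPES*, 2006.

[8] A. Subramanian, M. Garcia, A. Domínguez-García, D. Callaway, K. Poolla, and P. Varaiya, "Real-time scheduling of deferrable electric loads," in *Proc. American Control Conf.*, 2012.

[9] D. Schweisgut, A. Benoit, Y. Robert, and H. Meyerhenke, "Carbon-aware mapping and scheduling for deadline-constrained workflows," arXiv:2605.27652, 2026.

[10] R. Bredereck, T. Fluschnik, and K. Heeger, "Scheduling tasks towards energy autarky: Benefits and computational costs of flexibility," in *Proc. ESA*, 2026, arXiv:2607.03260.

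[11] V. I. Arnold, "Small denominators I: Mappings of the circumference onto itself," *Amer. Math. Soc. Transl. Ser. 2*, vol. 46, 1965.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, 1963.
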